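# On the Hidden Convexity of Push-Forward Constraints and Its Limits in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative modeling, optimal transport and group fairness impose push-forward constraints on a model, and these constraints are known to be nonconvex. We ask whether this comes from the constraints or from the coordinates in which they are written. For every continuous source measure, we construct a homeomorphism from the space of all deterministic maps onto the convex set of all Markov kernels that preserves the output law. This single change of variables makes the push-forward operation affine, and sends transport maps onto couplings for all targets at once. It can also preserve the joint law of the output and a given statistic exactly when the source is continuous conditionally on that statistic. Generative modeling, and fair regression under a dimension condition, are therefore convex problems up to homeomorphism. We then establish two limits. No such convexification is differentiable and nondegenerate at even one feasible point, apart from trivial cases. For finitely supported measures, nonconvexity survives every homeomorphism.

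**Keywords:** push-forward, hidden convexity, optimal transport, generative modeling, fairness, infinite-dimensional topology

## 1 Introduction

A nonconvex problem may be a convex problem written in the wrong variables. This article settles whether that is the case for push-forward constraints: *for continuous data, one continuous change of variables makes them convex, and no smooth one does.*

De Lara, Deronzier, González-Sanz and Foy (2024) studied the transport maps, defined by $f_\sharp P=Q$, and the equalizing maps, defined by $f_\sharp P=f_\sharp Q$. They proved that both sets are typically nonconvex, so that no convex loss vanishes exactly on them. To recover convexity, they proposed to alter the constraint or to replace maps by random couplings. They also observed that nonconvexity returns when couplings are encoded by maps with a noise input, and asked for convex representations. Their obstruction depends on the linear structure of function space. It leaves open *hidden convexity*, meaning convexity after an invertible change of variables (see Fatkhullin, He and Hu, 2024).

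We prove that the passage from maps to couplings is itself a change of variables. If $P$ is continuous, there is a homeomorphism $\Psi$ from all maps onto all kernels such that
$$\Psi(\mathcal T(P,Q))=\Pi(P,Q)\qquad\text{for every probability measure }Q.$$
Here $\mathcal T(P,Q)$ is the set of transport maps and $\Pi(P,Q)$ the set of couplings. No moment or regularity assumption is made on $Q$, and $\Psi$ does not depend on $Q$.

Earlier comparisons between maps and kernels match optimal values or finitely many integrals (Dvoretzky, Wald and Wolfowitz, 1951; Pratelli, 2007). Convexity can also be gained by keeping one map per target, as Dumont, Lacombe and Vialard (2026) do with gradients of convex functions. On the topological side, the space of measurable functions is homeomorphic to $\ell^2$ (Bessaga and Pełczyński, 1972), and so is the group of measure-preserving transformations (Nhu, 1990). These results do not describe the push-forward operation. That operation has continuous sections (Blackwell and Dubins, 1983), and Marin (2017) showed that it is a Serre fibration for discrete outputs. The closest product decomposition we know is that of Ebin and Marsden (1970), for diffeomorphisms and smooth positive densities. It relies on a group acting freely and transitively on each fiber, which is not available for measurable maps and arbitrary targets.

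Our result is structural and does not provide an algorithm.

**Outline.**

- Section 2 fixes the notation and recalls the classical tools.
- Section 3 proves the main theorem and its conditional version, and treats equalizing maps.
- Section 4 applies them to generative modeling, optimal transport and fairness.
- Section 5 shows that the change of variables cannot be smooth.
- Appendix A treats finitely supported measures.

## 2 Preliminaries

### 2.1 Notations and definitions

For a Polish space $E$, the set $\mathcal P(E)$ of Borel probability measures carries the weak topology. A measure is *continuous* if it has no atoms. We write $\mathbb L(u)$ for the law of a random variable $u$, and $W_q$ for the Wasserstein distance of order $q$. All Hilbert norms, including $L^2$ norms, are denoted by $\|\cdot\|$.

Let $L^0(P;E)$ be the space of Borel maps into $E$, modulo $P$-almost-everywhere equality, with convergence in probability. It depends only on the topology of $E$ and the null sets of $P$. For $P\in\mathcal P(\mathbb R^d)$, the spaces of *maps* and *kernels* are
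$$\mathcal G(P):=L^0(P;\mathbb R^p),\qquad \mathcal K(P):=L^0(P;\mathcal P(\mathbb R^p)).$$
The set $\mathcal K(P)$ is convex under pointwise mixtures. It contains $\mathcal G(P)$ as a topological subspace through $f\mapsto(\delta_{f(x)})_x$. A kernel $\kappa$ defines a coupling $P\otimes\kappa$ and an *output law* $P\kappa:=\int\kappa_x\,dP(x)$, both affine in $\kappa$. We set
$$\mathcal T(P,Q):=\{f\in\mathcal G(P)\mid f_\sharp P=Q\},\qquad \Pi(P,Q):=\{\kappa\in\mathcal K(P)\mid P\kappa=Q\}.$$
For $P,Q\in\mathcal P(\mathbb R^d)$, we also set $\mathcal E(P,Q):=\{f\in\mathcal G(P+Q)\mid f_\sharp P=f_\sharp Q\}$.

We need a notion of spread that does not require moments. Let $\overline{\mathcal Y}$ be the one-point compactification of $\mathbb R^p$, and let $(\varphi_n)_{n\ge1}$ be dense in $C(\overline{\mathcal Y};[0,1])$. Define
$$e(y):=\Big(2^{-n/2}\varphi_n(y),\ 2^{-n/2}\sqrt{1-\varphi_n(y)^2}\Big)_{n\ge1}\in\ell^2,\qquad m(Q):=\int e\,dQ.$$
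Then $\|e(y)\|=1$. The map $m$ is affine, continuous and injective, so it is a homeomorphism from $\mathcal P(\overline{\mathcal Y})$ onto a compact convex set $F\subset\ell^2$. The function
$$\sigma(Q):=\sqrt{1-\|m(Q)\|^2}=\Big(\int\|e-m(Q)\|^2dQ\Big)^{1/2}$$
is continuous and concave, and vanishes exactly at Dirac measures.

### 2.2 Classical tools

Besides disintegration, gluing of couplings and partitions of unity, we use two published results.

- **(F1)** Any two continuous probability measures on Polish spaces are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41).
- **(F2)** The space $\ell^2$, its closed unit ball and its unit sphere are homeomorphic (Klee, 1953).

Let $\Omega:=[0,1]^{\mathbb N}$ with the product Lebesgue measure $\mathbb P$. A function on $\Omega$ is *cylindrical* if it depends on finitely many coordinates.

**Lemma 2.1 (approximate realization of couplings).** *Let $E$ be a separable Hilbert space, $E'$ a Polish space, and $u\in L^2(\Omega;E)$. Let $\gamma\in\mathcal P(E\times E')$ have first marginal $\mathbb L(u)$. For every $\varepsilon>0$, there is a cylindrical pair $(u',v)$ with law $\gamma$ such that $\|u-u'\|<\varepsilon$.*

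*Proof.* Take a cylindrical $u_0$ with $\|u-u_0\|<\varepsilon/2$. Glue $\mathbb L(u_0,u)$ and $\gamma$ along $\mathbb L(u)$. The resulting law is that of a triple $(u_0,u',v)$ in which $(u',v)$ is a function of $u_0$ and one unused coordinate. Then $\|u'-u_0\|=\|u-u_0\|<\varepsilon/2$. ∎

## 3 The shape of the push-forward operation

### 3.1 Transport maps and couplings

De Lara et al. (2024) derive the nonconvexity of $\mathcal T(P,Q)$ from its inclusion in a sphere of $L^2$. We show that it *is* a sphere in suitable coordinates, and that the couplings fill the corresponding ball. Define the following subsets of $\mathcal P(\mathbb R^p)\times\ell^2$:
$$\mathbb B:=\{(Q,h)\mid\|h\|\le\sigma(Q)\},\qquad \mathbb S:=\{(Q,h)\mid\|h\|=\sigma(Q)\}.$$

**Theorem 3.1 (global linearization of the push-forward).** *Let $P\in\mathcal P(\mathbb R^d)$ be continuous.*

*(i) There is a homeomorphism $\Phi:\mathcal K(P)\to\mathbb B$ whose first coordinate is $\kappa\mapsto P\kappa$ and which sends $\mathcal G(P)$ onto $\mathbb S$.*

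*(ii) There is a homeomorphism $\Psi:\mathcal G(P)\to\mathcal K(P)$ such that $P\Psi(f)=f_\sharp P$ for every $f$. In particular, $\Psi(\mathcal T(P,Q))=\Pi(P,Q)$ for every $Q\in\mathcal P(\mathbb R^p)$.*

**Example 3.2 (binary outputs).** Since $\Psi$ preserves output laws, it restricts to any Borel set of output values. Take $P$ uniform on $[0,1]$ and outputs in $\{0,1\}$. Then $\Psi$ is a homeomorphism, for the $L^1$ distance, from the measurable subsets of $[0,1]$ onto the measurable functions $[0,1]\to[0,1]$. It turns the measure of a set into the integral of a function.

The topology of $\mathcal K(P)$ is finer than weak convergence of couplings. This is needed for (ii), because $\Pi(P,Q)$ is weakly compact and the sphere of $\ell^2$ is not compact.

We now set up the proof. By (F1), we may replace $(\mathbb R^d,P)$ with $(\Omega,\mathbb P)$. Through $m$, kernels with outputs in $\overline{\mathcal Y}$ are identified with the closed set
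$$\mathcal X:=\{u\in H\mid u\in F\text{ almost surely}\},\qquad H:=L^2(\Omega;\ell^2).$$
The topologies agree because $F$ is bounded. We record the output law of a kernel together with its degree of determinism:
$$\pi(u):=\big(\mathbb E u,\|u\|^2\big)\in B:=\{(a,s)\in F\times[0,1]\mid\|a\|^2\le s\}.$$
The kernel $u$ is deterministic exactly when $s=1$, and constant exactly when $s=\|a\|^2$. Put
$$\mathcal X_\beta:=\pi^{-1}(\beta),\qquad B^\circ:=\{(a,s)\in B\mid\|a\|^2<s\},\qquad\mathcal X^\circ:=\pi^{-1}(B^\circ).$$
The proof has three steps. We retract $H$ onto $\mathcal X_\beta$ continuously in $\beta$. We deduce that $\pi$ becomes a product projection once a Hilbert factor is added. We finally show that $\mathcal X^\circ$ already contains such a factor.

### 3.2 Continuous rearrangement

For $M\in\mathcal P(F)$, let $b(M):=(\int v\,dM(v),\int\|v\|^2dM(v))$. The map $b:\mathcal P(F)\to B$ is continuous and affine, and $\pi(u)=b(\mathbb L(u))$. For $(\beta,u)\in B\times H$, define
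$$\Delta(\beta,u):=\min\{W_2(\mathbb L(u),M)\mid M\in\mathcal P(F),\ b(M)=\beta\}.$$

**Lemma 3.3 (distance to a fiber).** *The function $\Delta$ is well defined and continuous. It equals $\operatorname{dist}(u,\mathcal X_\beta)$, and this infimum may be restricted to cylindrical elements of $\mathcal X_\beta$. If $\mathbb L(u)=\sum_k\chi_k\mathbb L(c_k)$ is a finite mixture, then*
$$\Delta(\beta,u)^2\le\sum_k\chi_k\,\Delta(\beta,c_k)^2.\tag{1}$$

*Proof.* Let $a=m(Q)$. The measure $\delta_a$ is the only one on $F$ with mean $a$ and second moment $\|a\|^2$. The measure $e_\sharp Q$ is the only one with mean $a$ and second moment $1$. Mixing the two shows that $b$ is onto. The minimum defining $\Delta$ then exists by compactness. The distance formula follows from Lemma 2.1, applied to an optimal coupling. Inequality (1) follows from the joint convexity of $W_2^2$ and the convexity of $b^{-1}(\beta)$.

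The function $\Delta$ is $1$-Lipschitz in $u$, and lower semicontinuous in $\beta$ by compactness. For upper semicontinuity, let $b(M)=(a,s)$ and $(a_n,s_n)\to(a,s)$ in $B$. It suffices to find $M_n\in b^{-1}(a_n,s_n)$ converging to $M$ along a subsequence.

Write $a=m(Q)$ and $a_n=m(Q_n)$. Since $Q_n\to Q$, there are Borel kernels $k_n$ on $\overline{\mathcal Y}$ with $Qk_n=Q_n$ and
$$\epsilon_n:=\iint\|e(y)-e(y')\|\,k_n(y,dy')\,Q(dy)\to0.$$
Let $M_n'$ be the image of $M$ under $m(\mu)\mapsto m(\mu k_n)$. Viewed as a measure on $\mathcal P(\overline{\mathcal Y})$, $M$ has barycenter $Q$. Hence $M_n'$ has mean $a_n$ and $W_1(M_n',M)\le\epsilon_n$.

It remains to adjust the second moment. Choose $N_n\in\{\delta_{a_n},e_\sharp Q_n\}$ and $t_n\in[0,1]$ so that $M_n:=(1-t_n)M_n'+t_nN_n$ has second moment $s_n$. Along a subsequence, $M_n\to(1-t)M+tN$ with $N\in\{\delta_a,e_\sharp Q\}$. This limit has second moment $s$, so either $t=0$ or $N$ has second moment $s$. In the latter case $N=M$, by the uniqueness noted above. The limit is $M$ in both cases. ∎

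The next lemma glues local approximate solutions. Averaging them would change their laws, so we choose among them with independent coins. Cutting and pasting of this kind is familiar from selection theorems for decomposable sets (Bressan and Colombo, 1988). For approximately optimal plans that depend continuously on a parameter, see Bogachev and Popova (2024).

**Lemma 3.4 (continuous approximate rearrangement).** *Let $\Lambda$ be a separable metric space. Let $z\mapsto(\beta_z,u_z,\varepsilon_z)$ be continuous from $\Lambda$ to $B\times H\times(0,\infty)$. There is a continuous $g:\Lambda\to H$ such that*
$$\Delta(\beta_z,g_z)<\varepsilon_z,\qquad\|g_z-u_z\|<\Delta(\beta_z,u_z)+\varepsilon_z.$$

*Proof.* By Lemma 3.3, for each $z$ there are cylindrical $a,c\in H$ with
$$\|a-u_z\|<\varepsilon_z/3,\qquad\|c-u_z\|<\Delta(\beta_z,u_z)+\varepsilon_z/3,\qquad\Delta(\beta_z,c)<\varepsilon_z.\tag{2}$$
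These conditions are open in $z$. So there are a locally finite partition of unity $(\chi_k)_{k\ge1}$ and cylindrical pairs $(a_k,c_k)$ satisfying (2) whenever $\chi_k(z)>0$.

Choose $n_1<n_2<\cdots$ so that $a_j$ and $c_j$, for $j\le k$, depend only on coordinates of index less than $n_k$. Put $\lambda_k:=\chi_k/(\chi_1+\dots+\chi_k)$, with $0/0=0$, and
$$A_k(z):=\{\omega\mid\omega_{n_k}<\lambda_k(z),\ \omega_{n_j}\ge\lambda_j(z)\text{ for all }j>k\}.$$
These events are disjoint, and a telescoping product gives $\mathbb P(A_k(z))=\chi_k(z)$. Define $g_z:=\sum_k\mathbf 1_{A_k(z)}c_k$.

The sum is locally finite. If $\chi_k(z_0)>0$, every $\lambda_j$ with $j\ge k$ is continuous at $z_0$, and all but finitely many vanish near $z_0$. If $\chi_k(z_0)=0$, then $\mathbb P(A_k(z))\to0$ as $z\to z_0$. In both cases $z\mapsto\mathbf 1_{A_k(z)}c_k$ is continuous at $z_0$. Thus $g$ is continuous.

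Fix $z$, and let $i$ be the least index with $\chi_i(z)>0$. For $k\ge i$, the event $A_k(z)$ is independent of $(a_i,c_k)$. Therefore
$$\mathbb L(g_z)=\sum_k\chi_k(z)\mathbb L(c_k),\qquad\|g_z-a_i\|^2=\sum_k\chi_k(z)\|c_k-a_i\|^2.$$
The first identity, with (1) and (2), gives $\Delta(\beta_z,g_z)<\varepsilon_z$. The second gives $\|g_z-a_i\|<\Delta(\beta_z,u_z)+2\varepsilon_z/3$. We conclude with $\|a_i-u_z\|<\varepsilon_z/3$. ∎

Successive approximation, as in Michael (1956), makes the constraint exact.

**Proposition 3.5 (continuous almost-nearest point).** *There is a continuous map $(\beta,u)\mapsto R_\beta(u)$ on $B\times H$ with $R_\beta(u)\in\mathcal X_\beta$ and $\|R_\beta(u)-u\|\le2\Delta(\beta,u)$. In particular,*
$$\|R_\beta(x+t)-x\|\le3\|t\|\qquad\text{for }x\in\mathcal X_\beta,\ t\in H.\tag{3}$$

*Proof.* Work on $\Lambda:=\{z=(\beta,u)\mid\Delta(z)>0\}$ and start from $g^0_z:=u$. Apply Lemma 3.4 to $g^{n-1}$ with $\varepsilon_z=3^{-n}\Delta(z)$. This produces continuous maps $g^n$ with
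$$\Delta(\beta,g^n_z)\le3^{-n}\Delta(z),\qquad\|g^n_z-g^{n-1}_z\|\le4\cdot3^{-n}\Delta(z).$$
They converge locally uniformly. The limit $R_\beta(u)$ belongs to the closed set $\mathcal X_\beta$ and lies within $2\Delta(z)$ of $u$. This bound shows that setting $R_\beta(u):=u$ on $\{\Delta=0\}$ gives a continuous extension. Finally, (3) follows from $\Delta(\beta,x+t)\le\|t\|$. ∎

### 3.3 Adding a Hilbert factor

Let $V$ be the separable Hilbert space of sequences $t=(t_n)_{n\ge1}$ in $H$ with $\sum_n4^n\|t_n\|^2<\infty$. The following argument is a parametrized form of a device of Toruńczyk (1974). It describes a sequence converging to a point of $\mathcal X_\beta$ in two ways: by its limit and its errors, or by its successive corrections.

**Proposition 3.6 (stable triviality).** *There is a homeomorphism $\mathcal X\times V\to B\times V$ whose first coordinate is $(x,t)\mapsto\pi(x)$.*

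*Proof.* Write $\tau_N(t):=(\sum_{n\ge N}4^n\|t_n\|^2)^{1/2}$. Given $(x,t)$, put $\beta:=\pi(x)$, $y_n:=x+t_n$, and
$$w_1:=y_1,\qquad w_{n+1}:=y_{n+1}-R_\beta(y_n).\tag{4}$$
By (3), $\|w_{n+1}\|\le\|t_{n+1}\|+3\|t_n\|$. Hence $\tau_{N+1}(w)\le7\tau_N(t)$, and $w\in V$. We send $(x,t)$ to $(\beta,w)$.

Conversely, given $(\beta,w)\in B\times V$, solve (4) recursively for $(y_n)$ and put $r_n:=R_\beta(y_n)$. Since $y_{n+1}=r_n+w_{n+1}$, (3) gives $\|r_{n+1}-r_n\|\le3\|w_{n+1}\|$. So $r_n$ and $y_n$ converge to a common limit $x\in\mathcal X_\beta$. For $t_n:=y_n-x$ and $n\ge2$, we have $\|t_n\|\le4\sum_{k\ge n}\|w_k\|$. Young's convolution inequality gives $\tau_N(t)\le8\tau_N(w)$ for $N\ge2$, so $t\in V$. The two constructions are inverse to each other, because both encode the same pair $(\beta,(y_n))$.

Along a convergent sequence in $V$, the tails $\tau_N$ tend to zero uniformly as $N\to\infty$. In the second construction, $r_n\to x$ is therefore uniform along convergent sequences of data, so $x$ depends continuously on $(\beta,w)$. Both constructions are thus continuous coordinate by coordinate. The two tail bounds upgrade this to continuity in $V$. ∎

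### 3.4 Removing the Hilbert factor

Keesling (1971) used flows to split Hilbert factors off function spaces. Here the factor must preserve laws and must be present at every nonconstant kernel. We obtain it from the translations of a Gaussian field indexed by $\ell^2$.

**Lemma 3.7 (a mixing action of $\ell^2$).** *There is a jointly continuous action $(U_v)_{v\in\ell^2}$ of the additive group $\ell^2$ on $H$, by linear isometries, such that $\mathbb L(U_vu)=\mathbb L(u)$ and*
$$\lim_{\|v\|\to\infty}\|U_vu-u\|=\sqrt2\,\|u-\mathbb Eu\|.\tag{5}$$

*Proof.* Let $(\xi_w)_{w\in\ell^2}$ be a centered Gaussian field with covariance $\exp(-\|w-w'\|^2)$. It is continuous in mean square, so countably many of its variables generate its $\sigma$-algebra up to null sets. Their joint law is continuous. By (F1), we may identify $H$ with the space of square-integrable $\ell^2$-valued functions of the field.

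The variables $u=\psi(\xi_{w_1},\dots,\xi_{w_k})$, with $\psi$ bounded and continuous, are dense. Set $U_vu:=\psi(\xi_{w_1+v},\dots,\xi_{w_k+v})$. By stationarity, this is well defined and extends to an action by law-preserving linear isometries.

For such $u$, the quantity $\langle U_vu,u\rangle$ is the integral of a bounded continuous function against a centered Gaussian law on $\mathbb R^{2k}$. The covariance of that law is continuous in $v$. Its diagonal blocks are fixed, and its off-diagonal blocks vanish as $\|v\|\to\infty$. Hence $\langle U_vu,u\rangle$ is continuous in $v$ and tends to $\|\mathbb Eu\|^2$. Both properties extend to all $u$ by density, the approximation being uniform in $v$. They give joint continuity and (5). ∎

**Lemma 3.8 (an equivariant coordinate).** *There is a continuous $\theta:\mathcal X^\circ\to\ell^2$ such that $\theta(U_vu)=\theta(u)+v$.*

The idea is to compare $u$ with all translates of a reference point, and to take a center of the set of good matches.

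*Proof.* Fix $g\in\mathcal X^\circ$ and put $\delta:=\|g-\mathbb Eg\|/3>0$. By (5), there is $\rho>0$ such that
$$\|U_vg-U_{v'}g\|<3\delta\quad\Longrightarrow\quad\|v-v'\|<\rho.\tag{6}$$
For $u\in\mathcal X^\circ$, let $w_u(v):=(\delta-\|u-U_vg\|)_+$ and $M_u:=\sup_vw_u(v)$. For $u$ in $O_g:=\{u\mid M_u>0\}$, define
$$J_u(c):=\int_0^{M_u}\sup\{\|c-v\|^2\mid w_u(v)>s\}\,ds,\qquad c\in\ell^2.$$
By (6), the set $\{w_u>0\}$ is bounded. Thus $J_u$ is continuous, and $J_u-M_u\|\cdot\|^2$ is convex. So $J_u$ has a unique minimizer $\theta_g(u)$, and
$$J_u(c)\ge J_u(\theta_g(u))+M_u\|c-\theta_g(u)\|^2.\tag{7}$$
Since $w_{U_vu}=w_u(\cdot-v)$, we have $\theta_g(U_vu)=\theta_g(u)+v$.

For continuity, let $u,u'\in O_g$ with $\eta:=\|u-u'\|\le\delta$, and pick $v_0$ with $w_u(v_0)>0$. By (6), both $\{w_u>0\}$ and $\{w_{u'}>0\}$ lie in the closed ball of center $v_0$ and radius $\rho$. Projecting onto this ball increases neither $J_u$ nor $J_{u'}$, so both minimizers lie in it. For $c$ in the ball, the integrands are at most $4\rho^2$. Moreover $\{w_u>s+\eta\}\subseteq\{w_{u'}>s\}$, and symmetrically. Hence $|J_u(c)-J_{u'}(c)|\le4\rho^2\eta$, and (7) gives
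$$M_u\|\theta_g(u')-\theta_g(u)\|^2\le8\rho^2\eta.$$

Finally, the sets $O_g$ cover $\mathcal X^\circ$ and are open balls for the pseudometric $\inf_v\|u-U_vu'\|$. Take a locally finite partition of unity $(\chi_i)$ for this pseudometric, with the support of $\chi_i$ inside some $O_{g_i}$. Each $\chi_i$ is norm-continuous and invariant under the action. Then $\theta:=\sum_i\chi_i\theta_{g_i}$ has the required properties. ∎

*Proof of Theorem 3.1.* Let $N:=\theta^{-1}(0)$. The map $u\mapsto(U_{-\theta(u)}u,\theta(u))$ is a homeomorphism $\mathcal X^\circ\to N\times\ell^2$, with inverse $(x,v)\mapsto U_vx$. The action preserves $\pi$. Let $\Sigma$ be the unit sphere of $\ell^2$. Using $\ell^2\cong\ell^2\times V$, Proposition 3.6 and (F2), we obtain
$$\mathcal X^\circ\cong N\times\ell^2\cong N\times\ell^2\times V\cong\mathcal X^\circ\times V\cong B^\circ\times V\cong B^\circ\times\Sigma.$$
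Each homeomorphism commutes with the projections to $B^\circ$. Write the composite as $u\mapsto(\pi(u),\zeta(u))$, and define
$$\Phi(u):=\big(m^{-1}(\mathbb Eu),\ \|u-\mathbb Eu\|\,\zeta(u)\big),$$
with second coordinate $0$ when $u$ is constant.

If $\pi(u)=(a,s)$, then $\|u-\mathbb Eu\|^2=s-\|a\|^2$. So $\Phi$ is a bijection from $\mathcal X$ onto $\{(Q,h)\in\mathcal P(\overline{\mathcal Y})\times\ell^2\mid\|h\|\le\sigma(Q)\}$. It is a homeomorphism between the open subsets $\mathcal X^\circ$ and $\{h\ne0\}$. At the remaining points, $\Phi$ and its inverse are continuous because $\|h\|=\|u-\mathbb Eu\|$. Deterministic kernels correspond to $s=1$, that is, to $\|h\|=\sigma(Q)$.

A kernel belongs to $\mathcal K(P)$ exactly when its output law does not charge the point at infinity. Moreover, $\mathcal P(\mathbb R^p)$ is a topological subspace of $\mathcal P(\overline{\mathcal Y})$. Restricting $\Phi$ therefore proves (i).

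For (ii), let $k$ be a homeomorphism from $\Sigma$ onto the closed unit ball, given by (F2). Define $K:\mathbb S\to\mathbb B$ by $K(Q,h):=(Q,\sigma(Q)k(h/\sigma(Q)))$, and by $K(Q,0):=(Q,0)$ if $\sigma(Q)=0$. This is a homeomorphism: at Dirac measures, continuity in both directions follows from $\|h\|\le\sigma(Q)$. Take $\Psi:=\Phi^{-1}\circ K\circ\Phi|_{\mathcal G(P)}$. ∎

**Remark 3.9 (moments and other output spaces).** Let $1\le q<\infty$. Equip the kernels whose output law has a finite $q$-th moment with the metric $(\int W_q(\kappa_x,\kappa'_x)^qdP)^{1/q}$. On maps, this is the $L^q$ distance.

Convergence in this metric is equivalent to convergence in $\mathcal K(P)$ together with convergence of the $q$-th moments of the output laws. For the nontrivial direction, pass to an almost everywhere convergent subsequence. The pointwise moments satisfy $\liminf\mu_n\ge\mu$ and $\int\mu_n\,dP\to\int\mu\,dP$, so $\mu_n\to\mu$ in $L^1$. Then $W_q^q\le2^{q-1}(\mu_n+\mu)$ is uniformly integrable and tends to zero in probability.

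Consequently, $\Psi$ restricts to a homeomorphism from $L^q(P;\mathbb R^p)$ onto this convex space of kernels. Theorem 3.1 also holds for outputs in any Polish space, with $\overline{\mathcal Y}$ a metrizable compactification.

### 3.5 Joint laws and equalizing maps

Supervised losses depend on more than the output law. Let $Z:\mathbb R^d\to\mathbb R^k$ be a Borel statistic. We say that $P$ is *continuous given $Z$* if the conditional law $P_z$ of $P$ given $Z=z$ is continuous for almost every $z$. Let $\mathbb L_Z(\kappa)$ be the law of $(Z(x),y)$ under $P\otimes\kappa$.

**Theorem 3.10 (characterization of the linearizable joint laws).** *For $P\in\mathcal P(\mathbb R^d)$, the following are equivalent:*

*(i) $P$ is continuous given $Z$;*

*(ii) there is a homeomorphism $\Psi:\mathcal G(P)\to\mathcal K(P)$ with $\mathbb L_Z(\Psi(f))=(Z,f)_\sharp P$ for every $f$;*

*(iii) there are a convex set $C$ and a surjection $\Gamma:C\to\mathcal G(P)$ such that $c\mapsto(Z,\Gamma(c))_\sharp P$ is affine.*

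*Proof.* Let $\nu:=Z_\sharp P$, and let $\lambda$ be the uniform law on $[0,1]$.

Assume (i). Take a Borel isomorphism $j:\mathbb R^d\to\mathbb R$ and put $\xi(x):=P_{Z(x)}(\{j\le j(x)\})$. The map $(Z,\xi)$ sends $P$ to $\nu\otimes\lambda$, and conditional quantiles invert it up to null sets. By Fubini's theorem, for every Polish space $E$,
$$L^0(P;E)\cong L^0(\nu\otimes\lambda;E)\cong L^0\big(\nu;L^0(\lambda;E)\big).$$
Let $\Psi_0:\mathcal G(\lambda)\to\mathcal K(\lambda)$ be given by Theorem 3.1. Applying $\Psi_0$ for each $z$ defines a homeomorphism $L^0(\nu;\mathcal G(\lambda))\to L^0(\nu;\mathcal K(\lambda))$. It preserves the conditional output law given $Z=z$. This proves (ii).

Item (ii) implies (iii) with $\Gamma=\Psi^{-1}$.

Under (iii), the set of laws $(Z,f)_\sharp P$ is convex and contains every $\nu\otimes\delta_y$. For each $n$, some $f$ thus sends almost every $P_z$ to a uniform law on $n$ points. The atoms of $P_z$ then have mass at most $1/n$ for every $n$, which proves (i). ∎

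**Corollary 3.11 (hidden convexity of equalizing maps).** *Let $P,Q\in\mathcal P(\mathbb R^d)$ be continuous. There is a homeomorphism $\Psi:\mathcal G(P+Q)\to\mathcal K(P+Q)$ such that*
$$f_\sharp P-f_\sharp Q=P\Psi(f)-Q\Psi(f)\qquad\text{for every }f.$$
*It sends $\mathcal E(P,Q)$ onto the convex set $\{\kappa\mid P\kappa=Q\kappa\}$.*

*Proof.* Let $\varphi:=d(P-Q)/d(P+Q)$ and $Z:=\operatorname{sign}\varphi$. Let $\mu$ be the probability measure proportional to $(|\varphi|+\mathbf 1_{\{\varphi=0\}})(P+Q)$. It has the same null sets as $P+Q$. It is continuous given $Z$, since $Z$ takes finitely many values. As $P-Q$ is a constant multiple of $Z\mu$, the signed measure $P\kappa-Q\kappa$ is determined by the joint law of $Z$ and the output under $\mu$. Apply Theorem 3.10 to $\mu$. ∎

By De Lara et al. (2024), these sets are nonconvex in the original coordinates whenever $P\ne Q$.

## 4 Application to machine learning

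We call a minimization problem on $\mathcal G(P)$ *hidden convex* if some homeomorphism onto $\mathcal K(P)$ makes its objective and its feasible set convex. In such a problem, every local minimizer of finite value is global and every nonempty sublevel set is contractible, since homeomorphisms preserve both properties. The statements below concern the full function space, not a fixed architecture.

### 4.1 Generative modeling and optimal transport

**Corollary 4.1 (hidden convexity of generative modeling).**

*(i) Let $P$ be continuous. For every target $Q$ and every discrepancy $D$ that is convex in its first argument, the problem $\min_fD(f_\sharp P,Q)$ is hidden convex. The same homeomorphism works for all $Q$ and $D$.*

*(ii) Given $\varepsilon>0$, this homeomorphism $\Psi$ can be chosen so that*
$$\Big|\int c(x,f(x))\,dP(x)-\int c\,d(P\otimes\Psi(f))\Big|\le L\varepsilon$$
*for every $f$ and every bounded Borel cost $c$ that is $L$-Lipschitz in $x$.*

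*(iii) Let $P$ be arbitrary, and let $\nu$ be a continuous noise law. There is a homeomorphism $\Psi:\mathcal G(P\otimes\nu)\to\mathcal K(P\otimes\nu)$ such that the coupling generated by $f$, namely the law of $(x,f(x,\xi))$ under $P\otimes\nu$, is an affine function of $\Psi(f)$.*

*Proof.* For (i), Theorem 3.1 turns the objective into $\kappa\mapsto D(P\kappa,Q)$.

For (ii), partition $\mathbb R^d$ into countably many cubes of diameter at most $\varepsilon$, and let $Z(x)$ be the center of the cube containing $x$. Then $P$ is continuous given $Z$, so Theorem 3.10 applies. Each of the two integrals is within $L\varepsilon/2$ of $\int c(Z(x),f(x))\,dP(x)$.

For (iii), apply Theorem 3.10 with $Z(x,\xi):=x$. ∎

Item (i) covers the Kullback–Leibler and Jensen–Shannon divergences, the costs $W_q^q$, and maximum mean discrepancies. Item (ii) says that Monge's problem is Kantorovich's problem in other coordinates: the feasible sets correspond exactly, and the costs agree up to an arbitrarily small uniform error. Item (iii) addresses the question of De Lara et al. on noise outsourcing. Every problem that is convex in the coupling is hidden convex in the noisy generator, with no approximation.

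### 4.2 Group-level algorithmic fairness

Let $X$ be the covariates, $S\in\{0,1\}$ a nonconstant protected attribute, and $Y\in\mathbb R^p$ a square-integrable response. Put $P:=\mathbb L(X,S)$, $P^s:=\mathbb L((X,S)\mid S=s)$, and $\eta(X,S):=\mathbb E[Y\mid X,S]$.

**Corollary 4.2 (hidden convexity of fair regression).** *Assume that $P$ is continuous given $(S,\eta)$. For every jointly convex discrepancy $D$ and every $\lambda>0$, the problems*
$$\min_{f\in\mathcal E(P^0,P^1)}\mathbb E\|f(X,S)-Y\|^2\qquad\text{and}\qquad\min_f\ \mathbb E\|f(X,S)-Y\|^2+\lambda D(f_\sharp P^0,f_\sharp P^1)$$
*are hidden convex, through a homeomorphism that depends on neither $D$ nor $\lambda$.*

*Proof.* The risk equals $\mathbb E\|f(X,S)-\eta(X,S)\|^2$ plus a constant. So the risk and the two group laws are affine functions of the joint law of $(S,\eta,f)$. Apply Theorem 3.10. ∎

The assumption holds under the following conditions: $X$ has a density in each group, its dimension exceeds $p$, and each $\eta(\cdot,s)$ is $C^1$ of constant rank near almost every point. The last condition covers real-analytic and piecewise affine regression functions. Indeed, in countably many charts, $\eta$ is a function of at most $p$ of the coordinates. Given the group, the chart and these coordinates, the remaining coordinates have a density. The conditional laws given $(S,\eta)$ are then mixtures of continuous measures, hence continuous.

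## 5 The limits of recovering convexity

Gradient methods would need a differentiable change of variables. We show that none exists, because push-forward constraints remain nonconvex at arbitrarily small scales around each of their points.

**Theorem 5.1 (nowhere differentiable convexification).** *Let $\mathcal A$ be one of the following sets:*

*(i) $\mathcal T(P,Q)\subset L^2(P;\mathbb R^p)$, where $P$ is continuous, and $Q$ has a finite second moment and is not a Dirac measure;*

*(ii) $\mathcal E(P,Q)\cap L^2(P+Q;\mathbb R^p)$, where $P$ and $Q$ are continuous and mutually singular.*

*Let $\Gamma$ be a bijection from a convex subset $C$ of a normed space onto $\mathcal A$. Then there is no point $f_0=\Gamma(c_0)$ such that $\Gamma$ is Fréchet differentiable at $c_0$, relative to $C$, and $\|\Gamma^{-1}(f)-c_0\|=O(\|f-f_0\|)$ as $f\to f_0$ in $\mathcal A$.*

Case (ii) is the fairness setting in which the protected attribute is an input. The proof averages nearby transport maps to produce an almost quantized map, which is far from feasible.

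*Proof.* Fix $f_0\in\mathcal A$. Let $\mathcal H_r$ be the convex hull of $\{f\in\mathcal A\mid\|f-f_0\|\le r\}$, and let $G(r):=\sup_{g\in\mathcal H_r}\operatorname{dist}(g,\mathcal A)$.

Suppose that $\Gamma$ has both properties at $f_0$. Consider a convex combination of points $f_i=\Gamma(c_i)$ within $r$ of $f_0$. Then $\|c_i-c_0\|=O(r)$, and differentiability gives
$$\Big\|\sum_it_if_i-\Gamma\Big(\sum_it_ic_i\Big)\Big\|=o(r),$$
uniformly over such combinations. Thus $G(r)=o(r)$. We show that this is false.

In case (i), since $\operatorname{dist}(g,\mathcal A)\ge W_2(g_\sharp P,Q)$, it suffices to prove the following:
$$\text{for arbitrarily small }r>0,\text{ some }g\in\mathcal H_r\text{ satisfies }W_2(g_\sharp P,Q)\ge r/4.\tag{8}$$

First, let $Q$ have finite support, and let $y,y'$ be a closest pair of distinct support points. Their midpoint is at distance $\|y-y'\|/2$ from the support. Obtain $f_1$ from $f_0$ by exchanging the values $y$ and $y'$ on two sets of equal small mass. Put $r:=\|f_1-f_0\|$ and $g:=(f_0+f_1)/2$. Then $W_2(g_\sharp P,Q)\ge r/2$.

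Second, let $Q$ have infinite support, and let $Y_0\sim Q$. Let $q_n$ be an optimal quadratic quantizer with at most $n$ values. Such a quantizer exists, and its error $\epsilon_n:=\|Y_0-q_n(Y_0)\|$ is positive and tends to zero (Graf and Luschgy, 2000, Sections 4 and 6). Optimality and the Pythagorean theorem give $\mathbb E[Y_0\mid q_n(Y_0)]=q_n(Y_0)$.

Take $Y_1,\dots,Y_4$ such that $Y_0,\dots,Y_4$ are independent and identically distributed conditionally on $q_n(Y_0)$. Put $\bar Y:=(Y_1+\dots+Y_4)/4$. Then $\|Y_i-Y_0\|=\sqrt2\,\epsilon_n$ for $i\ge1$, and $\|\bar Y-q_n(Y_0)\|=\epsilon_n/2$. Every law supported on at most $n$ points is at $W_2$-distance at least $\epsilon_n$ from $Q$. Hence $W_2(\mathbb L(\bar Y),Q)\ge\epsilon_n/2$. By (F1) and Lemma 2.1, the five variables can be realized on $(\mathbb R^d,P)$ with $\|Y_0-f_0\|<\epsilon_n/2$. This proves (8) with $g=\bar Y$ and $r=2\epsilon_n$.

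In case (ii), $L^2(P+Q)=L^2(P)\oplus L^2(Q)$. Write $f_0=(f_0',f_0'')$, and let $\mu$ be the common output law.

If $\mu$ is not a Dirac measure, apply (8) to $\mathcal T(P,\mu)$ at $f_0'$. This gives $(g,f_0'')\in\mathcal H_r$ such that, for every $(h',h'')\in\mathcal A$,
$$r/4\le W_2(g_\sharp P,\mu)\le\|g-h'\|+\|h''-f_0''\|.$$
So $G(r)\ge r/(4\sqrt2)$ for arbitrarily small $r$. In particular, $\mathcal A$ is not convex.

If $\mu$ is a Dirac measure, then $f_0$ is constant and $\mathcal A-f_0=\mathcal A$. This set is a closed nonconvex cone, so $G(r)=rG(1)$ with $G(1)>0$. ∎

The theorem does not exclude smooth parametrizations that are redundant, or that reach only part of the constraint set.

## 6 Conclusion

For a continuous source, the push-forward operation is the projection of a convex set, up to one homeomorphism of function space. The nonconvexity found by De Lara et al. (2024) therefore imposes no topological obstruction at the population level. It persists under all smooth changes of variables, and under all continuous ones for finitely supported measures (Appendix A).

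Two questions remain open. Our construction gives no modulus of continuity, and we do not know whether the convexification can be Hölder. We also do not know whether, for an absolutely continuous source, a single quadratic transport cost can be preserved exactly.

## Appendix A Finitely supported probability measures

**Proposition A.1 (no hidden convexity on finite supports).** *Let $P$ and $Q$ be finitely supported. If $\mathcal T(P,Q)$ or $\mathcal E(P,Q)$ is homeomorphic to a convex subset $C$ of a normed space, then it is already convex.*

*Proof.* The set $\mathcal T(P,Q)$ is finite, so it is connected only if it has at most one element.

A map belongs to $\mathcal E(P,Q)$ exactly when it is constant on the blocks of some partition of the support of $P+Q$ whose blocks have equal $P$- and $Q$-masses. Hence $\mathcal E(P,Q)$ is a finite union of finite-dimensional linear subspaces. Let $L$ be one of maximal dimension $k$.

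By Baire's theorem and invariance of domain, this union contains no topological $(k+1)$-simplex. So $C$ lies in an affine space of dimension at most $k$. By invariance of domain again, the image of $L$ is open in $C$. It is also nonempty and closed in $C$, which is connected. Therefore $\mathcal E(P,Q)=L$. ∎

The convexity criteria of De Lara et al. (2024) for finitely supported measures thus also characterize convexity up to homeomorphism.
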